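# The price of Gaussian policies in q-learning for Markov regime-switching systems under Tsallis entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the normalizing function of an entropy-regularized policy cannot be computed, q-learning algorithms replace the policy by a Gaussian. This paper determines the worst-case cost of that replacement for concave q-functions. With $m$ action variables and condition number $\kappa$, the cost is $\frac m2\log\log(e\kappa)+O(m)$ units of entropy, uniformly in the dimension, the temperature and the Tsallis order $p\ge1$. The elementary bound is $\frac m2\log\kappa$. We obtain the corresponding formula for every compactly supported q-Gaussian family. We also prove that no other location–scale family does better: the minimax cost is $\frac m2\log\min\{m,\log(e\kappa)\}+O(m)$. For $p=1$, the results give the worst-case error of Gaussian variational inference for log-concave targets. We apply them to bound the loss of value in Markov regime-switching systems with controlled volatility.

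## 1. Introduction

Continuous-time reinforcement learning models exploration by randomizing actions and rewarding entropy (Wang, Zariphopoulou and Zhou, 2020). In the q-learning theory of Jia and Zhou (2023), the q-function determines the improved policy up to a normalization. Outside linear–quadratic models, that normalization is usually intractable. The common remedy, going back to soft actor–critic (Haarnoja et al., 2018), is to optimize over Gaussian policies only.

Tsallis entropy makes the difficulty more pronounced, because the normalization is implicit and the optimal policy is sparse (Donnelly and Jaimungal, 2024; Bo et al., 2024). Zhang, Li, Xiong and Zhang (2026) develop q-learning under Tsallis entropy for regime-switching systems. When the normalizing function is unavailable, they propose a Gaussian approximation and recommend it for unimodal or concave targets. They give no bound on its error. Hu et al. (2026) identify the Hamiltonians for which several standard families are exactly optimal under Shannon entropy. This leaves two questions. How much does a Gaussian policy lose for a general concave Hamiltonian? Would a different base noise lose less?

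For Shannon entropy, these are questions about variational inference. The loss is $\inf_g\mathrm{KL}(g\|\pi)$, where $g$ is Gaussian and the target $\pi$ is log-concave. Computing the minimizer is well understood (Challis and Barber, 2013; Lambert et al., 2022), as is its accuracy for nearly Gaussian posteriors (Katsevich and Rigollet, 2024). For a general target with condition number $\kappa$, the best bound I know for large $\kappa$ is the elementary $\frac m2\log\kappa$. The opposite divergence $\inf_g\mathrm{KL}(\pi\|g)$ is $O(m)$ by Bobkov and Madiman (2011) and the slicing theorem of Klartag and Lehec (2025). That divergence does not control the reward earned by sampling from $g$.

This paper answers both questions up to a universal constant per action variable. Write $L=\log(e\kappa)$.

- The q-Gaussian family with exponent $k\in[0,\infty]$, where $k=\infty$ is Gaussian, has worst-case price
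$$\frac m2\log\min\{m+k,\,L\}+O(m).$$
This holds for every Tsallis order $p\ge1$ (Theorems 3.2 and 4.1).
- Every location–scale family has worst-case price at least $\frac m2\log\min\{m,L\}-O(m)$. This remains true if the agent may choose among $e^{m^2}$ base laws after seeing the q-function (Theorem 4.5).

Thus Gaussian policies are minimax optimal, up to $O(m)$, whenever $\kappa\le e^m$. Compact support helps in the worst case only beyond that range.

The upper bound uses Milman's ellipsoid, a variant of the maximal Gaussian measure position of Bobkov (2011), and the stochastic localization of Eldan (2013). Comparing log-concave and Gaussian vectors by localization is due to Eldan and Lehec (2014) and, in the direction needed here, to Bizeul and Klartag (2025). I also recall a 2026 preprint of Paouris and Pathak that combines these tools to obtain the optimal factor $\sqrt{\log m}$ in the reverse Urysohn inequality. I have not verified that reference, and I claim neither the combination nor that bound. Here we control only the proportion of small covariance eigenvalues and repair those directions separately. This replaces $\log m$ by $\log\kappa$.

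The general lower bound adapts the random construction of Gluskin (1981), in the form used for volume ratios by Galicer, Merzbacher and Pinasco (2021). The part of the upper bound that does not involve $\kappa$ is a direct consequence of Ball (1991).

Section 2 defines the price of a policy class. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to regime-switching control, and Section 6 concludes.

## 2. Problem Formulation and Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We write $\mathrm{Ent}(\pi)=-\int\pi\log\pi$. For a convex body $K\subset\mathbb R^m$, $|K|$ is its volume and $\|\cdot\|_K$ is its gauge. The volume $\omega_m$ of the unit ball satisfies $c\le\sqrt m\,\omega_m^{1/m}\le C$.

### 2.1 Exploratory formulation

Let $\alpha$ be a finite Markov chain with generator $(q_{ij})$, independent of a Brownian motion $W$. Actions lie in $\mathbb R^m$, and the state in $\mathbb R^d$ has drift $b(t,x,i,a)$ and volatility $\sigma(t,x,i,a)$. Under a feedback density $\pi(a\mid t,x,i)$, the exploratory state follows
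$$dX^\pi_s=\Big(\int b\,\pi\,da\Big)ds+\Big(\int\sigma\sigma^\top\pi\,da\Big)^{1/2}dW_s.\tag{2.1}$$
Let $l_p(y)=(1-y^{p-1})/(p-1)$ for $p>1$, and $l_1(y)=-\log y$. For a temperature $\gamma>0$ and discount rate $\beta\ge0$, the objective is
$$J(t,x,i;\pi)=\mathbb E\Big[\int_t^Te^{-\beta(s-t)}\!\int[r+\gamma l_p(\pi)]\pi\,da\,ds+e^{-\beta(T-t)}h(X^\pi_T)\Big].$$
The exploratory HJB equation is
$$\sup_\pi\int[q(t,x,i,a)+\gamma l_p(\pi(a))]\pi(a)\,da=0,\qquad V(T,x,i)=h(x),\tag{2.2}$$
where
$$q=V_t+b\cdot V_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top V_{xx})+r-\beta V+\sum_jq_{ij}V(t,x,j).$$
The maximizer $\pi^*$ is proportional to $e^{q/\gamma}$ if $p=1$. If $p>1$, it is a constant multiple of $(q+\psi)_+^{1/(p-1)}$, with a normalizing function $\psi(t,x,i)$.

### 2.2 The price of a policy class

Fix $(t,x,i)$ and put $U=\max_aq-q$. For $\kappa\ge1$, let $\mathcal U_\kappa$ be the set of convex $U:\mathbb R^m\to[0,\infty)$ such that, for some point $a_*$ and matrix $A\succ0$,
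$$\tfrac12(a-a_*)^\top A(a-a_*)\le U(a)\le\tfrac\kappa2(a-a_*)^\top A(a-a_*).$$
This holds in particular if $A\preceq-\nabla_a^2q\preceq\kappa A$. The class is invariant under multiplication by positive constants.

For $D\ge0$, define
$$\Phi_D(\pi;U)=\int\big[-U+\gamma l_p(e^D\pi)\big]\pi\,da,$$
with value $-\infty$ if $\int U\pi=\infty$. Up to a constant, $\Phi_0$ is the objective in (2.2). The functional $\Phi_D$ charges a policy as if it were $e^D$ times more concentrated.

**Definition 2.1.** The *price* of a class $\mathcal G$ of densities, and its worst-case value, are
$$\mathsf P(\mathcal G;U)=\inf\Big\{D\ge0:\ \sup_{g\in\mathcal G}\Phi_0(g;U)\ge\sup_\pi\Phi_D(\pi;U)\Big\},\qquad\mathsf P_\kappa(\mathcal G)=\sup_{U\in\mathcal U_\kappa}\mathsf P(\mathcal G;U).$$

For $p=1$ we have $\Phi_D=\Phi_0-\gamma D$. Hence
$$\mathsf P(\mathcal G;U)=\inf_{g\in\mathcal G}\mathrm{KL}(g\|\pi^*),\qquad\pi^*\propto e^{-U/\gamma}.\tag{2.3}$$
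For $p>1$, Corollary 4.2 and Theorem 5.2 convert the price into a loss of reward.

We use two elementary inequalities repeatedly. First, let $F\ge0$ be finite and convex with $F(0)=0$, and let $K=\{F\le\tau\}$ be bounded, where $\tau>0$. Convexity along rays gives
$$\|a\|_K\le1+F(a)/\tau.\tag{2.4}$$
Second,
$$\mathbb E\|Y\|_K\le s\quad\Longrightarrow\quad\mathrm{Ent}(Y)\le\log|K|+m\log(es).\tag{2.5}$$
This follows from Gibbs' inequality and $\int e^{-m\|a\|_K/s}da=m!\,(s/m)^m|K|\le s^m|K|$.

**Lemma 2.2.** Let $U\in\mathcal U_\kappa$, $p\ge1$, $\gamma>0$ and $D\ge0$.

(i) Suppose that for each $\tau>0$ some $g\in\mathcal G$ satisfies $\int Ug\le\tau$ and $g\le e^D/|\{U\le\tau\}|$. Then $\mathsf P(\mathcal G;U)\le D+2m$.

(ii) Suppose that some density $\pi_0\le1$ satisfies $\int U\pi_0\le m$, and that every $g\in\mathcal G$ with $\tau=\int Ug<\infty$ satisfies
$$\mathrm{Ent}(g)\le m\log(1+\tau/m)-D.$$
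Then $\mathsf P(\mathcal G;\theta U)\ge D-m$ for some $\theta>0$.

*Proof.* The function $f(y)=\gamma l_p(e^{-y})$ is strictly increasing and concave. By Jensen's inequality, for every $D'\ge0$,
$$\gamma\int l_p(e^{D'}\pi)\pi\le f(\mathrm{Ent}(\pi)-D').\tag{2.6}$$

(i) Take $a_*=0$. Let $\pi$ have $\tau=\int U\pi<\infty$, and put $K=\{U\le\tau\}$. By (2.4) and (2.5), $\mathrm{Ent}(\pi)\le\log|K|+2m$. The density $g$ in the hypothesis therefore satisfies
$$\Phi_0(g;U)\ge-\tau+f(\log|K|-D)\ge-\tau+f(\mathrm{Ent}(\pi)-D-2m)\ge\Phi_{D+2m}(\pi;U).$$

(ii) The function $F(\tau)=f(m\log(1+\tau/m)-D)$ is concave. Put $\theta=F'(m)>0$. By (2.6), every $g\in\mathcal G$ satisfies
$$\Phi_0(g;\theta U)\le\sup_{\tau\ge0}[F(\tau)-\theta\tau]=f(m\log2-D)-\theta m.$$
On the other hand, $\Phi_{D'}(\pi_0;\theta U)\ge f(-D')-\theta m$. This is strictly larger whenever $D'\le D-m$. ∎

### 2.3 Gaussian and q-Gaussian policies

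For a density $\nu$, let $\mathcal G(\nu)$ consist of the laws of $z+SX$, where $X\sim\nu$, $z\in\mathbb R^m$ and $S$ is invertible. For $k\in[0,\infty)$, put $N=m+2k+2$ and
$$\nu_k(a)\propto(1-|a|^2/N)^k\,\mathbf 1_{\{|a|^2<N\}}.$$
Let $\nu_\infty$ be the standard Gaussian density, with $N=\infty$, and write $\mathcal G_k=\mathcal G(\nu_k)$. These are the q-Gaussian families; the name is unrelated to the q-function. If $U$ is quadratic, then $\pi^*\in\mathcal G_{1/(p-1)}$.

**Lemma 2.3.** Let $X\sim\nu_k$. Then $\mathrm{Cov}(X)=I$ and $\nu_k\le e^{m/2}$. There is a coupling with a standard Gaussian vector $\xi$ such that $\mathbb E[\xi\mid X]=\eta X$ for a constant $\eta\in[\frac12,1]$. Moreover,
$$\mathbb P(|X_1|\ge y)\ge ce^{-4y^2}\qquad\text{for }0\le y\le\sqrt{N/2}.\tag{2.7}$$

*Proof.* The case $k=\infty$ is clear. Otherwise let $R^2=|\xi|^2+\chi^2_{2k+2}$, with independent summands. By beta–gamma independence, $X=\sqrt N\,\xi/R$ has law $\nu_k$ and is independent of $R$. This gives $\mathrm{Cov}(X)=I$ and $\eta=\mathbb ER/\sqrt N$. Since $\mathbb ER^2=N$ and $\mathbb ER^4\le2N^2$, Hölder's inequality gives $\frac12\le\eta\le1$.

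On the ball $|a|^2\le m/2$, which has volume at least $1$, we have $(1-|a|^2/N)^k\ge e^{-m/2}$. Hence $\nu_k\le e^{m/2}$.

The event $\{R^2-\xi_1^2\le2N\}$ has probability at least $\frac12$ and is independent of $\xi_1$. On this event, $|\xi_1|\ge2y$ implies $X_1^2\ge4Ny^2/(4y^2+2N)\ge y^2$. This proves (2.7). ∎

### 2.4 Tools from convex geometry

We use the following published results.

**(F1)** (Milman, 1986; Pisier, 1989, Chapter 7.) For every convex body $K$ there is a centered ellipsoid $\mathcal E$ with $|\mathcal E|=|K|$ such that $e^{Cm}$ translates of $\mathcal E$ cover $K$. The nonsymmetric case follows from the symmetric one and the Rogers–Shephard bound $|K-K|\le4^m|K|$.

**(F2)** (Ball, 1991.) Every convex body $K$ contains an ellipsoid $\mathcal E$ with $|K|\le(Cm)^{m/2}|\mathcal E|$.

**(F3)** (Brascamp and Lieb, 1976.) Let a density be $e^{-a^\top Ba/2}$ times a log-concave function, with $B\succ0$. Under this density, $\mathrm{Var}(F)\le\mathbb E[\nabla F^\top B^{-1}\nabla F]$.

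**(F4)** Let $\Theta$ be uniform on a symmetric convex body $K$, and put $\|x\|_{K,s}=(\mathbb E|\Theta\cdot x|^s)^{1/s}$ for $s\ge1$. Then $\|x\|_{K,2s}\le C\|x\|_{K,s}$ by Borell's lemma (Brazitikos et al., 2014, Section 2.4). The product $|K|\,|\{x:\|x\|_{K,s}\le1\}|$ is largest when $K$ is the Euclidean ball (Lutwak and Zhang, 1997).

**(F5)** (Šidák, 1967.) The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

## 3. Upper Bounds on the Price under Tsallis Entropy

The main step is to find a Gaussian that has expected cost at most $\tau$ and is almost as spread out as the sublevel set $\{U\le\tau\}$. Recall that $L=\log(e\kappa)$.

**Proposition 3.1.** Let $U\ge0$ be convex with $U(0)=0$. Let $\tau>0$, $\kappa\ge1$ and $K=\{U\le\tau\}$. Suppose that, for some $A\succ0$,
$$K\subset\{a:a^\top Aa\le2\tau\},\qquad U(a)\le\kappa\big(\tau+\tfrac12a^\top Aa\big)\quad\text{for all }a.\tag{3.1}$$
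Then there is a Gaussian density $g$ with
$$\int Ug\le\tau,\qquad g\le\frac{(CL)^{m/2}}{|K|}.$$

*Proof.* Multiplying $U$ and $A$ by $m/\tau$, we may assume $\tau=m$.

*Step 1: a Gaussian tilt with balanced covariance.* For $B\succ0$ and $z\in\mathbb R^m$, put
$$Z(B,z)=\int e^{-U(a)-\frac12a^\top Aa-\frac12(a-z)^\top B(a-z)}da,\qquad\Psi(B,z)=\log Z(B,z)+\tfrac14\log\det B.$$
Choose $\epsilon>0$ with $A\succeq\epsilon I$, and let $b_j$ be the eigenvalues of $B$. Dropping $U$ gives
$$\Psi(B,z)\le Cm+\sum_j\big[\tfrac14\log b_j-\tfrac12\log(\epsilon+b_j)\big]-\tfrac\epsilon2z^\top B(\epsilon I+B)^{-1}z.$$
The right side tends to $-\infty$ as $(B,z)$ leaves compact subsets of its domain. So $\Psi$ attains its maximum $\Psi^*$.

Fix a maximizer $(B,z)$, write $Z=Z(B,z)$, and let $\mu$ be the integrand divided by $Z$. The first-order conditions say that
$$\mu\text{ has mean }z\text{ and covariance }\tfrac12B^{-1}.\tag{3.2}$$

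By (F1), there is an ellipsoid $\mathcal E=\{a:(a-z_0)^\top B_0(a-z_0)\le m\}$ with $|\mathcal E|=|K|$ and $|K\cap\mathcal E|\ge e^{-Cm}|K|$. On $K\cap\mathcal E$, the integrand of $Z(B_0,z_0)$ is at least $e^{-5m/2}$. Also $(\det B_0)^{-1/2}\le|\mathcal E|$. Therefore
$$\Psi^*\ge\tfrac12\log|K|-Cm.\tag{3.3}$$

Put $v=-\frac12\log\det B$, so that $\Psi^*=\log Z-v/2$. Keeping only the last factor in the integrand, or only the first and using (2.4), gives
$$\log Z\le v+Cm,\qquad\log Z\le\log|K|+m.\tag{3.4}$$
The first inequality and (3.3) yield $\log|K|\le v+Cm$.

By (3.2), $\mathrm{Ent}(\mu)\le v+Cm$. Since $-\log\mu\ge U+\log Z$, we obtain
$$\int U\mu\le v-\log Z+Cm=\log Z-2\Psi^*+Cm\le Cm,\tag{3.5}$$
where the last step uses (3.3) and the second inequality in (3.4).

The proposition is invariant under linear changes of variable, so we now take $B=I$. Then $v=0$ and
$$|K|\le e^{Cm}.\tag{3.6}$$
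By (F3), $\frac12I=\mathrm{Cov}(\mu)\preceq(I+A)^{-1}$, so $A\preceq I$. Convexity and (3.1) then give
$$U(a)\le\kappa^{-1}U(\kappa a)\le m+\tfrac12\kappa^2|a|^2.\tag{3.7}$$

*Step 2: few eigenvalues become small under localization.* Let $Y\sim\mu$, and observe $tY+W'_t$, where $W'$ is an independent Brownian motion. The conditional density of $Y$ at time $t$ is
$$\mu_t(a)\propto e^{(tY+W'_t)\cdot a-t|a|^2/2}\mu(a).$$
Let $z_t$ and $\Gamma_t$ be its mean and covariance, and put
$$H_{j,t}=\int(a-z_t)_j\,(a-z_t)(a-z_t)^\top\mu_t(a)\,da.$$
With $\widetilde W$ the innovation Brownian motion, the standard equations of stochastic localization (Eldan, 2013; Lee and Vempala, 2024) are
$$dz_t=\Gamma_t\,d\widetilde W_t,\qquad\Gamma_t=\tfrac12I+M_t-\int_0^t\Gamma_s^2\,ds,\qquad M_t=\sum_j\int_0^tH_{j,s}\,d\widetilde W^j_s.$$
Each $\mu_t$ satisfies (F3) with $B=I$. In particular, $\Gamma_t\preceq I$.

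For a unit vector $u$, put $H_u=\sum_ju_jH_{j,t}$. Write $\bar a=a-z_t$. Cauchy–Schwarz and (F3) give
$$\|H_u\|_F^2=\mathrm{Cov}_{\mu_t}(u\cdot\bar a,\ \bar a^\top H_u\bar a)\le\big(4\,\mathbb E_{\mu_t}|H_u\bar a|^2\big)^{1/2}\le2\|H_u\|_F.$$
The third moment tensor is symmetric, so $\sum_j|H_{j,t}u|^2=\|H_u\|_F^2$. Hence $\sum_jH_{j,t}^2\preceq4I$.

The second derivative of $M\mapsto\operatorname{tr}e^M$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^MH^2)$. This follows by diagonalizing $M$ and using $(e^x-e^y)/(x-y)\le(e^x+e^y)/2$. Itô's formula, stopping and Gronwall's inequality now yield
$$\mathbb E\operatorname{tr}e^{-\theta M_t}\le me^{2\theta^2t}\qquad(\theta>0).$$

Let $R_t=(\frac14I-\Gamma_t)_+$ be the matrix positive part. For $t\le\frac18$ we have $\Gamma_t\succeq\frac38I+M_t$. So the rank of $R_t$ is at most the number of eigenvalues of $M_t$ below $-\frac18$. Taking $\theta=1/(32t)$ gives
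$$\mathbb E\operatorname{tr}R_t^2\le e^{-\theta/8}\,\mathbb E\operatorname{tr}e^{-\theta M_t}\le me^{-1/(512t)}.$$
Set $t_0=1/(1024L)$ and $\rho=\int_0^{t_0}R_t\,d\widetilde W_t$. Then
$$\mathbb E|\rho|^2\le m/\kappa^2.\tag{3.8}$$

*Step 3: comparison with a Gaussian.* The martingale
$$\widehat z_t=z+\int_0^t(\Gamma_s+R_s)\,d\widetilde W_s$$
ends at $\widehat z_{t_0}=z_{t_0}+\rho$. Its volatility satisfies $\frac14I\preceq\Gamma_s+R_s\preceq I$.

Let $\xi$ be standard Gaussian, and put
$$\phi(t,y)=\mathbb E\,U\Big(\frac y2+\frac{\sqrt{t_0-t}}8\,\xi\Big).$$
This function is convex in $y$ and has at most quadratic growth. For $t<t_0$ it is smooth and solves $\phi_t+\frac1{32}\Delta\phi=0$. The drift of $\phi(t,\widehat z_t)$ is therefore
$$\tfrac12\operatorname{tr}\Big[\big((\Gamma_t+R_t)^2-\tfrac1{16}I\big)\nabla^2\phi\Big]\ge0.$$
It follows that
$$\mathbb E\,U\Big(\frac z2+\frac{\sqrt{t_0}}8\,\xi\Big)\le\mathbb E\,U\Big(\frac{z_{t_0}+\rho}2\Big)\le\tfrac12\mathbb EU(z_{t_0})+\tfrac12\mathbb EU(\rho).$$
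Since $z_{t_0}$ is a conditional expectation of $Y$, (3.5) gives $\mathbb EU(z_{t_0})\le Cm$. By (3.7) and (3.8), $\mathbb EU(\rho)\le2m$. So the left side is at most $C_1m$ for a universal $C_1\ge1$.

Let $g$ be the density of $C_1^{-1}(z/2+\sqrt{t_0}\,\xi/8)$. Convexity and $U(0)=0$ give $\int Ug\le m$. The covariance of $g$ is $I/(CL)$, so $g\le(CL)^{m/2}$. Together with (3.6), this proves the proposition. ∎

**Theorem 3.2.** For all $m\ge1$, $\kappa\ge1$, $k\in[0,\infty]$, $p\ge1$ and $\gamma>0$,
$$\mathsf P_\kappa(\mathcal G_k)\le\frac m2\log\min\{m+k,L\}+Cm.$$

*Proof.* Let $U\in\mathcal U_\kappa$ with $a_*=0$. Fix $\tau>0$ and put $K=\{U\le\tau\}$. Then (3.1) holds.

Let $z+S\xi$ be the Gaussian vector from Proposition 3.1. By Lemma 2.3 and Jensen's inequality, the law $g\in\mathcal G_k$ of $z+\eta SX$ satisfies $\int Ug\le\tau$. It also satisfies
$$g\le\frac{2^me^{m/2}}{|\det S|}\le\frac{(CL)^{m/2}}{|K|}.$$

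If $k<\infty$, we may instead map the support of $\nu_k$ affinely onto the ellipsoid $\mathcal E\subset K$ from (F2). The resulting density satisfies $\int Ug\le\tau$ and
$$g\le\frac{e^{m/2}N^{m/2}\omega_m}{|\mathcal E|}\le\frac{(C(m+k))^{m/2}}{|K|}.$$
Apply Lemma 2.2(i) with the better of the two bounds. ∎

**Remark 3.3.** Proposition 3.1 permits kinks, such as those from proportional transaction costs. Take $U=\|\cdot\|_K$, where $K$ is symmetric and has Banach–Mazur distance $\delta$ from the Euclidean ball. We obtain a matrix $S$ with
$$\mathbb E\|S\xi\|_K\le1,\qquad|\det S|^{1/m}\ge\frac{c\,|K|^{1/m}}{\sqrt{\log(e\delta)}}.$$
The classical $MM^*$ estimate (Pisier, 1989) gives $\log(e\delta)$ in place of its square root.

## 4. Lower Bounds on the Price under Tsallis Entropy

Prices are nonnegative. In proving lower bounds we may therefore assume that $\kappa$ exceeds a large universal constant and that the asserted bound is positive.

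### 4.1 Lower bound when the base law is Gaussian or q-Gaussian

**Theorem 4.1.** For all $m\ge1$, $\kappa\ge1$, $k\in[0,\infty]$, $p\ge1$ and $\gamma>0$,
$$\Big|\mathsf P_\kappa(\mathcal G_k)-\frac m2\log\min\{m+k,L\}\Big|\le Cm.$$
In particular, by (2.3), the worst-case error of Gaussian variational inference over targets proportional to $e^{-U}$, with $U\in\mathcal U_\kappa$, is $\frac m2\log\log(e\kappa)+O(m)$.

*Proof.* Only the lower bound remains. Put $\lambda=(\kappa-1)/2$ and
$$U(a)=\tfrac12|a|^2+\lambda\sum_j(|a_j|-1)_+^2.\tag{4.1}$$
Then $I\preceq\nabla^2U\preceq\kappa I$. The uniform density $\pi_0$ on $[-1,1]^m$ satisfies $\pi_0\le1$ and $\int U\pi_0\le m$.

Let $X\sim\nu_k$ and $u(s)=\mathbb E(s|X_1|-1)_+^2$. Define $y>0$ by $y^2=\min\{N/2,\frac18\log\lambda\}$. By (2.7), $u(2/y)\ge c\lambda^{-1/2}$. Since $u$ is convex and $u(0)=0$,
$$s\le\frac2y\big(1+C\sqrt\lambda\,u(s)\big)\qquad(s\ge0).$$

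Let $g$ be the law of $z+SX$, let $\tau=\int Ug$, and let $s_j$ be the length of row $j$ of $S$. By rotational symmetry, coordinate $j$ has the law of $z_j+s_jX_1$. Symmetry and convexity give $\lambda\sum_ju(s_j)\le\tau$. Hadamard's inequality and the arithmetic–geometric mean inequality give $|\det S|^{1/m}\le\frac1m\sum_js_j$. Since $\mathrm{Ent}(X)\le Cm$, we conclude that
$$\mathrm{Ent}(g)\le m\log\Big(1+\frac\tau{m\sqrt\lambda}\Big)-\frac m2\log\min\{m+k,L\}+Cm.\tag{4.2}$$
Lemma 2.2(ii) completes the proof. ∎

For $p>1$, maximizing $\Phi_0$ is the same as minimizing the positive cost
$$\mathcal R(\pi)=\int U\pi+\frac\gamma{p-1}\int\pi^p.$$

**Corollary 4.2.** For fixed $m$, $\gamma$ and $p>1$, as $\kappa\to\infty$,
$$\sup_{U\in\mathcal U_\kappa}\frac{\inf_{g\in\mathcal G_\infty}\mathcal R(g)}{\inf_\pi\mathcal R(\pi)}\asymp(\log\kappa)^{m(p-1)/2}.$$

*Proof.* By Definition 2.1, the ratio is at most $e^{(p-1)\mathsf P_\kappa(\mathcal G_\infty)}$. This gives the upper bound.

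For the cost (4.1), $\mathcal R(\pi_0)$ is bounded independently of $\kappa$. By (4.2), every Gaussian $g$ has either $\int Ug\ge m\sqrt\lambda$ or
$$\int g^p\ge e^{-(p-1)\mathrm{Ent}(g)}\ge(cL)^{m(p-1)/2}.$$
For large $\kappa$, either alternative gives the lower bound. ∎

### 4.2 Lower bound when the base law is arbitrary

Uniform noise on a cube handles (4.1) well, so a different example is needed. The first lemma bounds the volume of the set of directions in which a random vector has very light tails.

**Lemma 4.3.** Let $X$ have a density and finite second moment. Let $w\ge1$, and let $\lambda$ exceed a universal constant. Then
$$K=\{\theta:\ \mathbb E(|\theta\cdot X|-w)_+^2\le1/\lambda\}\tag{4.3}$$
is a symmetric convex body, and
$$\mathrm{Ent}(X)+\log\frac{|K|}{\omega_m}\le m\log(Cw)-\frac m2\log\min\{m,\log\lambda\}.$$

*Proof.* The function defining $K$ is finite, even and convex. It vanishes at $0$ and tends to infinity along every ray. So $K$ is a symmetric convex body.

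Let $\Theta$ be uniform on $K$ and independent of $X$. By (F4) and the Paley–Zygmund inequality,
$$\mathbb P\big(|\Theta\cdot x|\ge\tfrac12\|x\|_{K,s}\big)\ge e^{-C_2s}\qquad(s\ge1)$$
for a universal $C_2$. Choose $s=\min\{m,C_2^{-1}\log\lambda\}\ge1$. Then
$$\frac1\lambda\ge\mathbb E(|\Theta\cdot X|-w)_+^2\ge\frac1\lambda\,\mathbb E\big(\tfrac12\|X\|_{K,s}-w\big)_+^2.$$
Thus $\mathbb E\|X\|_{K,s}\le4w$.

For the Euclidean unit ball, (2.7) with $k=0$ and $y^2=s/2$ shows that the norm in (F4) is at least $c\sqrt{s/m}\,|x|$. The Lutwak–Zhang inequality therefore gives
$$|K|\,|\{x:\|x\|_{K,s}\le1\}|\le\omega_m^2\,(C\sqrt{m/s})^m\le\omega_m(C/\sqrt s)^m.$$
Apply (2.5) to the norm $\|\cdot\|_{K,s}$. ∎

The second lemma finds directions that no linear map of large determinant can send into such a set. For an $m\times m$ matrix $S$, write $\|S\|$ for the operator norm and
$$[S]_K=\frac1m\sum_{j=1}^m\|Se_j\|_K.$$

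**Lemma 4.4.** Let $n\ge1$ be an integer, and let $\mathcal K$ be a collection of at most $e^{nm^2}$ symmetric convex bodies. There are matrices $G_1,\dots,G_n$ with $\|G_l\|\le4$ such that, for all $K\in\mathcal K$ and all $S$,
$$|\det S|^{1/m}\le C\Big(\frac{|K|}{\omega_m}\Big)^{1/m}\Big([S]_K+\frac1n\sum_{l=1}^n[SG_l]_K\Big).\tag{4.4}$$

*Proof.* A matrix $G$ with independent $\mathcal N(0,1/m)$ entries satisfies the standard bound $\mathbb E\|G\|\le2$. Let $G_1,\dots,G_n$ be independent copies conditioned on $\|G\|\le4$, an event of probability at least $\frac12$. Their density on $\mathbb R^{m^2}$ is at most $m^{m^2/2}$. In particular,
$$|\{S:\|S\|\le4\}|\ge m^{-m^2/2}.\tag{4.5}$$

Fix $K\in\mathcal K$. Inequality (4.4) is unchanged when one invertible linear map is applied both to $K$ and to the columns of $S$. We may thus assume that the ellipsoid $\mathcal E$ in (F1) is the unit ball, so that $|K|=\omega_m$.

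Put $K'=K+\mathcal E$ and $[S]=[S]_{K'}$. Then
$$|K'|\le(C/\sqrt m)^m,\qquad[S]\le[S]_K,\qquad[S]\le\|S\|.$$
Integrating column by column,
$$|\{S:[S]\le1\}|\le e^{m^2}\Big(\int e^{-m\|a\|_{K'}}da\Big)^m\le(C/\sqrt m)^{m^2}.\tag{4.6}$$

For a large constant $R$, let $\Sigma=\{S:[S]\le1,\ |\det S|\ge R^m\}$. Let $\Sigma_0$ be a maximal $1$-separated subset of $\Sigma$ in operator norm. The open balls of radius $\frac12$ around its points are disjoint and lie in $\{[S]\le2\}$. By (4.5) and (4.6), $\Sigma_0$ has at most $C^{m^2}$ points.

For $S_0\in\Sigma_0$, the map $G\mapsto S_0G$ has Jacobian at least $R^{m^2}$. Hence (4.6) gives
$$\mathbb P([S_0G_l]\le10)\le(C/R)^{m^2}.$$

Suppose (4.4) fails for $K$ with constant $R$. By homogeneity, some $S\in\Sigma$ has $\frac1n\sum_l[SG_l]\le1$. Choose $S_0\in\Sigma_0$ with $\|S-S_0\|\le1$. Then $\frac1n\sum_l[S_0G_l]\le5$, so $[S_0G_l]\le10$ for at least $n/2$ indices.

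A union bound over $K$, $S_0$ and the set of indices shows that the probability of any failure is at most
$$e^{nm^2}\,C^{m^2}\,2^n\,(C/R)^{nm^2/2}.$$
This is less than $1$ for a universal choice of $R$. ∎

**Theorem 4.5.** Let $n\ge1$ be an integer, and let $\mathcal G$ be a union of at most $e^{nm^2}$ families $\mathcal G(\nu)$, with arbitrary densities $\nu$. For all $\kappa\ge1$, $p\ge1$ and $\gamma>0$,
$$\mathsf P_\kappa(\mathcal G)\ge\frac m2\log\frac{\min\{m,L\}}{\log(4n)}-Cm.$$
Consequently,
$$\Big|\inf_\nu\mathsf P_\kappa(\mathcal G(\nu))-\frac m2\log\min\{m,L\}\Big|\le Cm.$$

*Proof.* Discard base laws with infinite second moment, since all their affine images have $\Phi_0=-\infty$. Put $\lambda=(\kappa-1)/34$ and $w=8\sqrt{\log(4n)}$.

For each remaining $\nu$, let $X',X''\sim\nu$ be independent and set $X=(X'-X'')/2$. Then $\mathrm{Ent}(X)\ge\mathrm{Ent}(\nu)-m\log2$. Let $K_\nu$ be the body (4.3) for $X$. Apply Lemma 4.4 to these bodies, and define
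$$U(a)=\tfrac12|a|^2+\lambda\sum_j(|a_j|-w)_+^2+\frac\lambda n\sum_{l,j}\big(|G_le_j\cdot a|-w\big)_+^2.$$
This function is even. Since $\|G_l\|\le4$, it satisfies $I\preceq\nabla^2U\preceq(1+34\lambda)I=\kappa I$.

Let $\pi_0$ be the standard Gaussian conditioned on the set where all penalty terms vanish. This set is an intersection of $(n+1)m$ symmetric slabs, each of Gaussian measure at least $1-2e^{-w^2/32}=1-1/(8n^2)$. By (F5), its measure is at least $e^{-m/2}$. Hence $\pi_0\le1$. The density $\pi_0$ is centered, so (F3) gives $\int U\pi_0\le m/2$.

Now let $g$ be the law of $z+S^\top X'$, and put $\tau=\int Ug$. Evenness and convexity give $\mathbb EU(S^\top X)\le\tau$. By (2.4),
$$\|Sv\|_{K_\nu}\le1+\lambda\,\mathbb E\big(|v\cdot S^\top X|-w\big)_+^2\qquad(v\in\mathbb R^m).$$
Summing over the directions appearing in $U$, with the same weights, yields
$$[S]_{K_\nu}+\frac1n\sum_l[SG_l]_{K_\nu}\le2+\frac\tau m.$$
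Lemmas 4.4 and 4.3 now give
$$\begin{aligned}\mathrm{Ent}(g)&=\mathrm{Ent}(\nu)+\log|\det S|\\&\le\mathrm{Ent}(X)+\log\frac{|K_\nu|}{\omega_m}+m\log\Big(1+\frac\tau m\Big)+Cm\\&\le m\log\Big(1+\frac\tau m\Big)-\frac m2\log\frac{\min\{m,L\}}{\log(4n)}+Cm.\end{aligned}$$
The first assertion follows from Lemma 2.2(ii). For the second, take $n=1$ and use Theorem 3.2 with $k=0$. ∎

**Remark 4.6.** Theorem 4.5 covers any fixed sampler architecture whose parameters occupy at most $nm^2$ bits, followed by an arbitrary affine map. It does not cover samplers that query $U$ while sampling.

Allowing mixtures of $M$ members of $\mathcal G$ reduces the lower bound by at most $\log M$. Indeed, the entropy of a mixture exceeds the average entropy of its components by at most $\log M$, and the entropy bound above is concave in $\tau$.

## 5. Application to Markov Regime-Switching Systems

We return to the control problem. As in Zhang et al. (2026), we work with a classical value function.

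**Assumption 5.1.** For some constant $c_0\ge1$, the following conditions hold.

(i) The functions $b,\sigma,r$ are continuous, with
$$|b|+|\sigma|\le c_0(1+|x|+|a|),\qquad|r|\le c_0(1+|x|^2+|a|^2).$$

(ii) Equation (2.2) has a solution with $V(\cdot,\cdot,i)\in C^{1,2}([0,T]\times\mathbb R^d)$ and
$$|V|+|V_t|\le c_0(1+|x|^2),\qquad|V_x|\le c_0(1+|x|),\qquad|V_{xx}|\le c_0.$$

(iii) There is $A=A(t,x,i)$ with $c_0^{-1}I\preceq A\preceq c_0I$ such that $A\preceq-\nabla_a^2q\preceq\kappa A$ in the sense of distributions. Moreover, $|\nabla_aq(t,x,i,0)|\le c_0(1+|x|)$.

Call a feedback policy admissible if its second moment is $O(1+|x|^2)$ and (2.1) has a weak solution. We evaluate $J$ along any such solution.

For $X\sim\nu_k$, let $g_{z,S}$ be the density of $z+SX$. Consider the improvement step
$$\max_{z\in\mathbb R^m,\ S\succ0}\Big\{\mathbb E\,q(t,x,i,z+SX)+\gamma\int l_p(g_{z,S})\,g_{z,S}\Big\}.\tag{5.1}$$
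By rotational symmetry, this ranges over all of $\mathcal G_k$. The last integral equals $\mathrm{Ent}(\nu_k)+\log\det S$ for $p=1$, and
$$\frac1{p-1}\Big(1-(\det S)^{1-p}\int\nu_k^p\Big)\qquad\text{for }p>1.$$
So (5.1) requires no normalizing function.

**Theorem 5.2.** Under Assumption 5.1, problem (5.1) is strictly concave, and its maximizer defines an admissible policy $g$. Put $D=\mathsf P_\kappa(\mathcal G_k)$. Every admissible policy $\pi$ satisfies $J(\pi)\le V$, and
$$V(t,x,i)-J(t,x,i;g)\le\gamma\,|l_p(e^D)|\;\mathbb E\int_t^Te^{-\beta(s-t)}\!\int\pi^*(a\mid s,X_s^g,\alpha_s)^p\,da\,ds.\tag{5.2}$$
In particular, for Shannon entropy and Gaussian policies,
$$V(t,x,i)-J(t,x,i;g)\le\gamma(T-t)\Big(\frac m2\log\log(e\kappa)+Cm\Big).\tag{5.3}$$
Here $C$ does not depend on $c_0$, the state dimension, the number of regimes or the switching rates. The bound (5.3) is optimal up to the value of $C$.

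*Proof.* The first term in (5.1) is strongly concave in $(z,S)$. The second is an increasing concave function of $\log\det S$. Their sum is jointly continuous in $(t,x,z,S)$. It tends to $-\infty$ as $(z,S)$ leaves compact subsets of its domain, locally uniformly in $(t,x)$. The maximizer is therefore unique and continuous in $(t,x)$.

Since $l_p\le l_1$, the entropy term is bounded above by a constant times $1+|S|$. Comparing with $(z,S)=(0,I)$ and using (iii) gives $|z|^2+|S|^2=O(1+|x|^2)$. The coefficients of (2.1) under $g$ are thus continuous with linear growth. A weak solution exists by Skorokhod's theorem, applied between the jumps of $\alpha$.

Under any admissible policy, the state has moments of all orders. Itô's formula gives
$$J(t,x,i;\pi)-V(t,x,i)=\mathbb E\int_t^Te^{-\beta(s-t)}\int[q+\gamma l_p(\pi)]\pi\,da\,ds.\tag{5.4}$$
By (2.2), this is nonpositive.

For each $D'>D$, Definition 2.1 gives, at every $(s,x,i)$,
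$$\int[q+\gamma l_p(g)]g\ \ge\int[q+\gamma l_p(e^{D'}\pi^*)]\pi^*=\gamma\,l_p(e^{D'})\int(\pi^*)^p.$$
The equality uses (2.2) and the identity $l_p(uy)-l_p(y)=y^{p-1}l_p(u)$. Letting $D'\downarrow D$ and substituting into (5.4) proves (5.2). Theorem 3.2 then gives (5.3).

For optimality, take $\beta=0$, $h=0$ and $r=-\theta U(a)$, with $U$ from (4.1) and $\theta$ from Lemma 2.2(ii). Then $V=(T-t)\sup_\pi\Phi_0(\pi;\theta U)$, and $\pi^*$ attains it. By (2.3), every policy with Gaussian values loses at least $\gamma(T-t)\mathsf P(\mathcal G_\infty;\theta U)$. The proof of Theorem 4.1 bounds this price below by $\frac m2\log L-Cm$. ∎

**Remark 5.3.** The number $\kappa$ can often be read from the running reward. Suppose $b$ and $\sigma$ are affine in $a$, and either $V$ is concave in $x$ or $\sigma$ is uncontrolled. Then $-\nabla_a^2q=-\nabla_a^2r+A_1$, where $A_1\succeq0$ does not depend on $a$. If $A_0\preceq-\nabla_a^2r\preceq\kappa A_0$, the curvature condition in (iii) holds with $A=A_0+A_1$ and the same $\kappa$. Multi-asset regime-switching mean–variance problems with a quadratic holding cost and soft position limits have this structure.

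**Remark 5.4.** The choice of the Gaussian matters. Zhang et al. (2026) suggest minimizing $\mathrm{KL}(g\|\pi^*)$ approximately, by matching a second-order Taylor expansion. For $p>1$, the target here has compact support, so this divergence is infinite for every Gaussian. For $p=\gamma=1$ and the cost (4.1), expansion at the mode returns $\mathcal N(0,I)$, whose loss is at least $cm\kappa-Cm$. Step (5.1) loses at most $\frac m2\log\log(e\kappa)+Cm$ on the same problem.

## 6. Conclusion

For concave q-functions, the worst-case price of Gaussian policies grows doubly logarithmically in the condition number, with leading coefficient $m/2$, for every Tsallis order $p\ge1$. No location–scale family improves on this by more than $O(m)$ while $\kappa\le e^m$. Beyond that range, q-Gaussians with exponent $k=O(m)$ are minimax optimal to the same accuracy. The concave improvement step (5.1) attains these guarantees without the normalizing function.

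The constant in the $O(m)$ term is not computed here, so the upper bound improves on $\frac m2\log\kappa$ only for large $\kappa$. We have not shown that the dependence on $n$ in Theorem 4.5 is sharp. Theorem 5.2 assumes a classical value function and measures the error of the policy class, not the statistical error of learning $q$.
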